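\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sg}{\mathrm{sign}}
\newcommand{\mg}{\mathrm{mag}}

\title{\textbf{Sharp Bounds on Sign-Magnitude Asymmetry\\ in a ReLU + RMSNorm Block for Arbitrary Inputs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Gaussian ReLU + RMSNorm block, random sign-flips of the weights create more transverse output energy than a magnitude perturbation of the same norm. Lei (2026) showed that the ratio tends to $c_*=\pi/(\pi-2)$ for delocalized inputs, when the width tends to infinity and then the flip rate $p$ tends to zero, and conjectured that outlier features can raise it further. We remove the assumption on the input and the order of limits. For every input dimension, every unit input $x$ and every $p\in(0,1/2]$, the ratio concentrates, at an explicit rate, around a number $c(p,x)$ with
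\[
\Bigl(\frac12-\frac p4\Bigr)\frac{\pi}{\pi-2}\le c(p,x)<\frac{\pi}{\pi-2}.
\]
The lower bound is attained and the upper constant is optimal, so the conjecture is false in this model. We also find the small-$p$ limit for every input and a closed form at every $p$ for delocalized inputs. For delocalized inputs we then treat general weight laws, activations and depth. With Gaussian weights, the value $c_*$ is reached exactly by the positively homogeneous activations. In a ReLU stack, the small-$p$ ratio falls from $c_*\approx2.75$ to $c_*^{2/3}\approx1.96$ over a depth of order $p^{-1/3}$.
\end{abstract}

\section{Introduction}

\subsection{Problem Statement}

Language models with binary or ternary weights \cite{ma} keep the signs of their weights and little else. Lei \cite{lei} proposed a geometric reason why signs matter more than magnitudes. RMSNorm \cite{zhang} discards the length of its input, so to first order it sees only the part of a perturbation that is transverse to the signal. Theorem~3 of \cite{lei} compares this transverse energy for two perturbations of equal size and obtains the ratio $\pi/(\pi-2)+O(\sqrt p)$.

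That theorem assumes $\|x\|_\infty\to0$. Transformer hidden states violate this assumption, since a few coordinates carry much of their energy \cite{dettmers}. Section~7.2 of \cite{lei} conjectures that such outliers can lift the ratio above $2.75$. The theorem also leaves its $\sqrt p$ coefficient undetermined, and it covers one activation, one weight law and one block. We ask what the ratio is when these restrictions are dropped.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{Sharp bounds for all inputs and flip rates.} Our main result, Theorem~\ref{thm:core}, places the ratio in $[(\frac12-\frac p4)c_*,\,c_*)$ with no assumption on the input. It includes a finite-width error bound that does not depend on the input dimension.

\item \textbf{The exact effect of outliers.} The same theorem gives the small-$p$ limit for every input, uniformly. Concentrating the input lowers this limit, by a factor of at most two. For delocalized inputs we determine the unknown remainder in \cite{lei}.

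\item \textbf{General activations and weights.} Theorem~\ref{thm:act} gives the asymmetry constant for smooth and gated activations and for non-Gaussian i.i.d.\ weights. This addresses problems O2 and O5 of \cite{lei}.

\item \textbf{A depth law.} Theorem~\ref{thm:depth} gives the small-$p$ ratio uniformly in the depth, with or without a skip connection. This addresses problem O3 and accounts for the decline with depth observed in \cite{lei}.
\end{enumerate}

\subsection{Related Work}

\paragraph{Sign-magnitude asymmetry.}
The model, the two perturbations and the constant $c_*$ are due to Lei \cite{lei}, which is the closest earlier work. We know of no later improvement of its Theorem~3. Appendix~E of that paper computes the energy of a single flip at an outlier coordinate, and our treatment of sign-flips builds on that calculation. The new difficulty is the magnitude perturbation, for which no Gaussian approximation is available at a general input.

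\paragraph{Gaussian identities.}
The correlation $\sqrt{2/\pi}$ between a Gaussian and its sign is classical \cite{bussgang}. Anderson and Berg \cite{anderson} used it to study binary networks. We use the ReLU kernel of Cho and Saul \cite{cho}, from which the delocalized formula in Theorem~\ref{thm:core}(iv) follows directly.

\paragraph{Propagation through depth.}
Correlation recursions for wide networks are standard \cite{poole}. Li and Saad \cite{li} derived the ReLU recursion for rotated, sparsified and binarized weights, and Pretorius et al.\ \cite{pretorius} treated injected noise. The $3/2$-power singularity of the ReLU correlation map appears in \cite{hayou}. Scaling laws near criticality are studied in \cite{tamai} and, for dropout, in \cite{sarmiento}. We claim no novelty for the recursion method or for the exponent $2/3$ that this singularity produces. Theorem~\ref{thm:depth} applies them to the sign-magnitude ratio and proves an estimate that is uniform in the depth.

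\subsection{Paper Organization}

Section~2 fixes the model, and Section~3 reduces the ratio to two scalars. Section~4 states the main theorem, and Section~5 gives the extensions. Section~6 compares the formulas with published measurements. Sections~7 and~8 discuss limitations and open problems. Appendices~A, B and~C prove the three theorems.

\section{Preliminaries and Notation}

\subsection{Notation}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Definition\\
\midrule
$\kappa,\ \tau,\ c_*$ & $\sqrt{2/\pi}$,\quad $\sqrt{1-\kappa^2}$,\quad $\tau^{-2}=\pi/(\pi-2)$\\
$\delta,\ b,\ A$ & $2\sqrt p$,\quad $\kappa\delta$,\quad $1+b$\\
$q_j,\ \sigma$ & $x_j^2$,\quad $\sum_jq_j^2\in(0,1]$\\
$t_+,\ t_-$ & $\max(t,0)=\ReLU(t)$,\quad $\max(-t,0)$\\
$\varphi,\ \Phi$ & standard normal density and distribution function; $\varphi(0)=\kappa/2$\\
$P_{y^\perp}$ & orthogonal projection onto $y^\perp$\\
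\bottomrule
\end{tabular}
\end{center}

\subsection{Assumptions}

The block computes $y=W_2\ReLU(W_1x)$ and then normalizes $y$.
\begin{itemize}
\item[\textbf{(H1)}] $W_1\in\R^{m\times n}$ and $W_2\in\R^{d\times m}$ have independent $N(0,1)$ entries, and $d\ge2$.
\item[\textbf{(H2)}] The input $x\in\R^n$ is any unit vector, and $0<p\le1/2$.
\item[\textbf{(H3)}] The output $y^{\sg}$ is obtained by negating each entry of $W_1$ independently with probability $p$.
\item[\textbf{(H4)}] The output $y^{\mg}$ is obtained by replacing $W_1$ with $W_1+\delta\sign(W_1)$.
\end{itemize}
Both perturbations have mean square $4p$ per entry. The derivative of RMSNorm at $y$ is a multiple of $P_{y^\perp}$, which motivates the ratio
\[
\hat c=\frac{\|P_{y^\perp}(y^{\sg}-y)\|^2}{\|P_{y^\perp}(y^{\mg}-y)\|^2}.
\]
This is the ratio of \cite[Theorem~3]{lei}. The variances $1/n$ and $1/m$ used there cancel by homogeneity.

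\subsection{The ReLU Kernel}

For $q\in[0,1]$ let $\theta=\arccos(1-2q)$ and $g(q)=(\sin\theta-\theta\cos\theta)/\pi$.

\begin{fact}[ReLU kernel; \cite{cho}]\label{fact:kernel}
If $X,X'$ are jointly Gaussian and standard with correlation $1-2q$, then $2\E X_+X'_+=1-2q+g(q)$. Equivalently, $\E(XX')_-=g(q)$.
\end{fact}

We have $g(0)=0$, $g(1)=1$, and
\begin{equation}\label{eq:g}
g'(q)=\frac4\pi\arcsin\sqrt q,\qquad g''(q)=\frac{2}{\pi\sqrt{q(1-q)}}\ge\frac4\pi .
\end{equation}
Hence $\frac{8}{3\pi}q^{3/2}\le g(q)\le q$ and $g(q)=\frac8{3\pi}q^{3/2}(1+O(q))$.

\section{Transverse Energy for an Arbitrary Input}

Let $G\sim N(0,I_n)$ represent one row of $W_1$, and let $B_j$ be independent Bernoulli$(p)$ variables, independent of $G$. Put
\[
Z=\sum_jx_jG_j,\qquad S=\sum_jx_j\sign G_j,\qquad Q=\sum_jq_jB_j .
\]
The perturbed pre-activations are $Z^{\sg}=\sum_jx_j(1-2B_j)G_j$ and $Z^{\mg}=Z+\delta S$. Define the population transverse energy and the population ratio by
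\[
T(Z')=\min_{\lambda\in\R}2\E(Z'_+-\lambda Z_+)^2,\qquad c(p,x)=\frac{T(Z^{\sg})}{T(Z^{\mg})}.
\]
Two nonnegative scalars measure the energy lost when a neuron changes state:
\[
a=\frac{\E g(Q)}{2p},\qquad \mu=\frac{2AD}{\delta^2\tau^2},\quad\text{where } D=\E(ZZ^{\mg})_- .
\]

\begin{proposition}[Exact energies]\label{prop:exact}
Under \textup{(H1)--(H4)},
\[
T(Z^{\sg})=4p\bigl(1-a-p(1-a)^2\bigr),\qquad T(Z^{\mg})=4p\tau^2\bigl(1-\mu-p\tau^2\mu^2/A^2\bigr).
\]
Consequently
\begin{equation}\label{eq:exact}
c(p,x)=c_*\,\frac{1-a-p(1-a)^2}{1-\mu-p\tau^2\mu^2/A^2}.
\end{equation}
\end{proposition}

\begin{proof}
In both cases $(Z,Z')$ has the same law as $(-Z,-Z')$. Thus $2\E Z_+^2=1$, $2\E(Z'_+)^2=\E Z'^2$ and $2\E Z_+Z'_+=\E(ZZ')_+$. Minimizing over $\lambda$ gives
\[
T(Z')=\E Z'^2-\bigl(\E ZZ'+\E(ZZ')_-\bigr)^2 .
\]
Given $B$, the pair $(Z,Z^{\sg})$ is Gaussian with unit variances and correlation $1-2Q$. By Fact~\ref{fact:kernel}, $T(Z^{\sg})=1-(1-2p+2pa)^2$. Since $\E ZS=\kappa$ and $\E S^2=1$, we also have $T(Z^{\mg})=A^2+\delta^2\tau^2-(A+D)^2$. Expanding the squares finishes the proof.
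\end{proof}

\section{Core Result: The \texorpdfstring{$\pi/(\pi-2)$}{pi/(pi-2)} Ceiling}

\subsection{Theorem Statement}

\begin{theorem}[Asymmetry for Arbitrary Inputs]\label{thm:core}
Assume \textup{(H1)--(H4)}.

\textup{\textbf{(i) (Finite width)}} There is an absolute constant $K$ such that, for $0<\zeta<1$, we have $|\hat c/c(p,x)-1|\le\zeta$ with probability at least
\[
1-\frac K{\zeta^2}\Bigl(\frac{1+\sigma/p}{m}+\frac1d\Bigr).
\]

\textup{\textbf{(ii) (Sharp bounds)}} For all $n$, $x$ and $p$,
\begin{equation}\label{eq:main}
\boxed{\ \Bigl(\frac12-\frac p4\Bigr)\frac{\pi}{\pi-2}\ \le\ c(p,x)\ <\ \frac{\pi}{\pi-2}\ }
\end{equation}
Equality holds on the left exactly when $x$ has one nonzero coordinate. The supremum of $c(p,x)$ over $n,x,p$ is $c_*$.

\textup{\textbf{(iii) (Small-$p$ behavior)}} With an absolute implied constant,
\begin{equation}\label{eq:smallp}
c(p,x)=c_*\Bigl(1-\frac12\sum_jg(x_j^2)\Bigr)+O(\sqrt p).
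\end{equation}
Along any sequence with $p\to0$, we have $c(p,x)\to c_*$ if and only if $\|x\|_\infty\to0$.

\textup{\textbf{(iv) (Delocalized limit)}} For fixed $p$ and $\|x\|_\infty\to0$, the ratio $c(p,x)$ converges to the value $c_\infty(p)$ of \eqref{eq:exact} at
\[
a=\frac{g(p)}{2p},\qquad \mu=\frac{2(\eta-\arctan\eta)}{\pi\eta^2},\qquad\text{where }\eta=\frac{\delta\tau}{A}.
\]
In particular, $c_\infty(p)=c_*\bigl(1-\frac{4(1-\tau)}{3\pi}\sqrt p+O(p)\bigr)$.
\end{theorem}

\begin{remark}[Comparison with the earlier theorem]
Parts (i) and (iv) contain \cite[Theorem~3]{lei} and identify its undetermined remainder as $\varepsilon(p)=\frac{4\tau}{3\pi}\sqrt p+O(p)$. The order of limits and the condition on $m/n$ are no longer needed. For example, if $x_j=n^{-1/2}$, then $\hat c\to c_*$ in probability whenever $p\to0$, $n,m,d\to\infty$ and $mnp\to\infty$. The last condition only says that the expected number of flips diverges.
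\end{remark}

\begin{remark}[Outliers]
Since $g$ is convex, the leading term of \eqref{eq:smallp} decreases when energy moves from a smaller coordinate to a larger one. For one outlier of amplitude $\alpha$ on a delocalized background, it equals $c_*(1-g(\alpha^2)/2)$. The leverage results of \cite{lei} are not affected, because they compare flips in different columns with each other.
\end{remark}

\subsection{Proof Sketch}

The main step is the upper bound in \eqref{eq:main}. By \eqref{eq:exact}, it says that sign-flips always lose a larger share of their energy than the magnitude perturbation does.

\paragraph{Part A: Moments on the gate boundary.}
We bound the second and fourth moments of $S$ conditionally on $Z=0$. The four-point correlations are dominated by the probabilities of sampling without replacement.

\paragraph{Part B: The magnitude loss.}
The variable $S$ is monotone along each line parallel to $x$. A change of gate on such a line therefore forces $S-\kappa Z$ to be away from zero on a whole interval. Slicing by the level sets of $S$ turns this into three bounds on $\mu$.

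\paragraph{Final assembly.}
Strong convexity of $g$ gives a lower bound on $a$ that grows linearly with $\sigma$. For each $(p,\sigma)$, one of the three bounds on $\mu$ is then sufficient. Appendix~A gives the complete proof.

\section{Beyond a Single Gaussian ReLU Block}

\subsection{General Activations and Weights}

Let each hidden neuron apply a function $\psi:\R^k\to\R$ to $k$ pre-activations, each computed from its own row of $W_1$. Gated units have $k=2$. Assume that $\psi$ is nonconstant and locally Lipschitz, and that $\|\nabla\psi\|$ is bounded almost everywhere by a polynomial. For $Z\sim N(0,I_k)$ define
\[
H_\psi=\frac{\min_\lambda\E\bigl(Z\cdot\nabla\psi(Z)-\lambda\psi(Z)\bigr)^2}{\E\|\nabla\psi(Z)\|^2}\ \ge0 .
\]
Let the entries of $W_1$ be i.i.d.\ copies of a symmetric variable $w$ with unit variance, all moments finite, $\Pr(w=0)=0$, and $\kappa_w:=\E|w|<1$. The rest of the model is unchanged.

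\begin{theorem}[Homogeneous Activations Maximize the Asymmetry]\label{thm:act}
For fixed $p$, as $\|x\|_\infty\to0$ and $m,d\to\infty$, the ratio $\hat c$ converges in probability to a constant $c_{\psi,w}(p)$, and
\[
\lim_{p\to0}c_{\psi,w}(p)=\frac1{1-\kappa_w^2+\kappa_w^2H_\psi}\ \le\ \frac1{1-\kappa_w^2}.
\]
Equality holds if and only if $\psi$ is positively homogeneous of some degree.
\end{theorem}

With Gaussian weights, the constant is therefore $c_*$ for leaky ReLU, squared ReLU and ReGLU. It is also $c_*$ for the identity, so the asymmetry does not require a nonlinearity, contrary to the interpretation in \cite[Section~6.4]{lei}. The constant is strictly smaller for SiLU, GELU and SwiGLU. For GELU it is about $2.539$, with a closed form given in Appendix~B.

\subsection{Depth and Skip Connections}

Return to ReLU and Gaussian weights, and take $d=n$. Fix a branch weight $\omega\in(0,1]$, where $\omega=1$ means that there is no skip connection. With independent blocks and $x^{(0)}=x$, let $x^{(l)}$ be the unit vector in the direction of
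\[
\sqrt{1-\omega}\;x^{(l-1)}+\sqrt{\frac{2\omega}{mn}}\;W_2^{(l)}\ReLU\bigl(W_1^{(l)}x^{(l-1)}\bigr).
\]
Apply (H3), or (H4), to every $W_1^{(l)}$. Let $\hat C_L$ be the ratio of the energies of the two perturbed unit outputs transverse to $x^{(L)}$. Put $c_\omega=\pi/(\pi-2\omega)$, and let $U$ solve $U'=1-U^{3/2}$ with $U(0)=0$.

\begin{theorem}[Depth Law]\label{thm:depth}
For fixed $p$ and $L$, as $n,m\to\infty$ and $\|x\|_\infty\to0$, the ratio $\hat C_L$ converges in probability to a constant $C_L(p)$, computed by recursion \eqref{eq:rec}. As $p\to0$, uniformly in $L\ge1$,
\[
C_L(p)=(1+o(1))\;c_\omega^{2/3}\,\frac{U(t)}{U(c_\omega^{-1/3}t)},\qquad t=\omega L\Bigl(\frac{16p}{9\pi^2}\Bigr)^{1/3}.
\]
The leading term is strictly decreasing in $t$. It tends to $c_\omega$ as $t\to0$ and to $c_\omega^{2/3}$ as $t\to\infty$.
\end{theorem}

\begin{remark}[Normalized and linearized outputs]\label{rem:norm}
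The ratio $\hat C_L$ uses outputs after normalization, whereas $\hat c$ uses the derivative of the normalization. For $\omega=1$ they are related by $C_1(p)=(A^2+\delta^2\tau^2)\,c_\infty(p)$. The extra factor tends to $1$ as $p\to0$. At positive $p$ it can lift $C_1$ above $c_*$, which does not contradict \eqref{eq:main}.
\end{remark}

\section{Comparison with Experiments}

Table~\ref{tab:data} compares our formulas with the simulations reported in \cite{lei}. We ran no new experiments, and no proof relies on this section. For the stacks V2 and V3, we interpret the reported ratio as $\hat C_L$. For V3 we take $\omega=1/3$, since its branch has half the energy of its skip path.

\begin{table}[ht]
\centering
\caption{Exact limits and the measurements of \cite{lei}. The stacks use $p=0.01$.}\label{tab:data}
\begin{tabular}{@{}ccc@{\qquad}ccccc@{}}
\toprule
$p$ & $c_\infty(p)$ & V1 & $L$ & $C_L$, $\omega=1$ & V2 & $C_L$, $\omega=\frac13$ & V3\\
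\midrule
0.01 & 2.668 & 2.639 & 1 & 3.63 & 3.587 & 1.37 & 1.355\\
0.02 & 2.614 & 2.583 & 3 & 3.39 & 3.386 & 1.35 & 1.343\\
0.05 & 2.479 & 2.465 & 6 & 3.07 & 3.066 & 1.33 & 1.318\\
0.10 & 2.292 & 2.299 & & & & &\\
\bottomrule
\end{tabular}
\end{table}

All entries agree within $1.5\%$, although not always within the reported error bars. The factor in Remark~\ref{rem:norm} equals $1.359$ at $p=0.01$. This suggests that normalization causes most of the $37.8\%$ deviation that \cite{lei} attributes to omitting $W_2$.

\section{Discussion}

\subsection{Rigor Levels}

Parts (i)--(iii) of Theorem~\ref{thm:core} hold at every finite $n$ and use no central limit theorem. Their numerical steps are one-variable polynomial inequalities that can be checked by hand. Part (iv) and Theorems~\ref{thm:act} and~\ref{thm:depth} are limit theorems. In the latter two, the width limit is taken first.

\subsection{Limitations}

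\begin{enumerate}
\item \textbf{Random weights.} The weights are independent of each other and of the input. We make no claim about trained models.
\item \textbf{Untargeted perturbations.} Flips aimed at outlier columns fall outside (H3).
\item \textbf{Scope of the extensions.} Theorems~\ref{thm:act} and~\ref{thm:depth} assume delocalized inputs. The stack in Theorem~\ref{thm:depth} is normalized after every block.
\end{enumerate}

\section{Conclusion}

\subsection{Summary}

The constant $\pi/(\pi-2)$ is the supremum of the Gaussian ReLU block's asymmetry over all inputs and all flip rates up to $1/2$. At small flip rates, outliers, non-homogeneous activations, skip connections and depth each reduce it by an explicit amount.

\subsection{Open Problems}

We do not know whether $c(p,x)\le c_\infty(p)$ for every $x$ at each fixed $p$. The depth law when $L$ grows with the width is also open.

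\appendix
\numberwithin{lemma}{section}

\section{Complete Proof of Theorem~\ref{thm:core}}

After deleting zero coordinates and changing signs, we may assume that every $x_j>0$. If one coordinate remains, then $Z$ and $Z^{\mg}$ have the same sign. In that case $\mu=0$, and all the upper bounds on $\mu$ that we use are trivial. In Parts A and B we therefore assume $0<q_j<1$ for all $j$.

Write $G=Y+Zx$, so that $Y$ is independent of $Z$, and set
\[
S(z)=\sum_jx_j\sign(Y_j+zx_j),\qquad M_k=\E|S(0)|^k,\qquad R=S-\kappa Z .
\]
Then $S=S(Z)$, the function $S(z)$ is nondecreasing, and $S(0)$ and $R$ are symmetric.

\subsection{Part A: Moments on the Gate Boundary}

\begin{lemma}[Moment bounds]\label{lem:mom}
We have $\E R^2=\tau^2$, $\E R^4\le3\tau^4$ and $M_2\le\tau^2+\kappa^2\sigma^{3/2}$. The moment $M_4$ is bounded by an absolute constant. If $\sigma\le0.09$, then $M_4\le3\tau^4+7\sigma$.
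\end{lemma}

\begin{proof}
\textbf{Step A1: Unconditional moments.}
The variable $\sign G_j-\kappa G_j$ is symmetric, with variance $\tau^2$ and fourth moment $1+2\kappa^2-5\kappa^4=3\tau^4-2(1-2\kappa^2)^2$. Independence gives the claims about $R$. For $z\in[-1,0]$ we have $\kappa z-S(z)\ge-S(0)-\kappa$. By symmetry,
\[
3\tau^4\ge\Pr(-1\le Z\le0)\;\E(|S(0)|-\kappa)_+^4,
\]
which bounds $M_4$.

\textbf{Step A2: Pairs.}
Let $\epsilon_j=\sign Y_j$. The covariance of $Y$ is $I-xx^\top$. For $i\ne j$, the Gaussian arcsine formula gives
\begin{equation}\label{eq:pair}
\E\epsilon_i\epsilon_j=-\kappa^2\arcsin\frac{x_ix_j}{\sqrt{(1-q_i)(1-q_j)}}\le-\kappa^2x_ix_j\Bigl(1+\frac{q_i+q_j}2\Bigr).
\end{equation}
Hence $M_2\le1-\kappa^2\sum_iq_i(1-q_i)(1+q_i)=\tau^2+\kappa^2\sum_iq_i^3\le\tau^2+\kappa^2\sigma^{3/2}$.

\textbf{Step A3: Quadruples.}
Assume $\sigma\le0.09$. A set $J$ of four indices has mass $s=\sum_{j\in J}q_j\le2\sqrt\sigma\le0.6$. Gaussian integration by parts shows that $f(v)=\E\sin(v|G_1|)$ solves $f'=\kappa-vf$ with $f(0)=0$. Therefore
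\[
\E\bigl[\sign(G_1)e^{\mathrm ivG_1}\bigr]=\mathrm i\kappa v\,e^{-v^2/2}\int_0^1e^{v^2u^2/2}\,du .
\]
Let $V$ and $V_j$ be independent and uniform on $[0,1]$. By independence of the $G_j$, the continuous function $z\mapsto\varphi(z)\,\E\prod_J\sign(Y_j+zx_j)$ has Fourier transform
\[
\E\Bigl[e^{\mathrm itZ}\prod_J\sign G_j\Bigr]=\kappa^4t^4\Bigl(\prod_Jx_j\Bigr)\,\E\exp\Bigl(-\frac{t^2}2\Bigl(1-\sum_Jq_jV_j^2\Bigr)\Bigr).
\]
This is integrable because $s<1$. Inversion at $z=0$ gives
\[
\E\prod_J\epsilon_j=3\kappa^4\Bigl(\prod_Jx_j\Bigr)\,\E\Bigl(1-\sum_Jq_jV_j^2\Bigr)^{-5/2}.
\]
By Jensen's inequality with weights $q_j/s$, the last expectation is at most
\[
\E(1-sV^2)^{-5/2}=\frac{1-2s/3}{(1-s)^{3/2}}\le e^{3s/2}.
\]
For the final inequality, note that the left side is a mixture of log-convex functions of $s$, and so is log-convex. It suffices to check $s=0$ and $s=0.6$, where $2.372<e^{0.9}$.

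\textbf{Step A4: Summation.}
Let $\sum'$ run over ordered quadruples of distinct indices. Pair each quadruple with its reversal and apply the AM--GM inequality. Then use $e^y\le1/(1-y)$ for $y<1$. This gives
\begin{align*}
{\sum}'q_iq_jq_kq_l\,e^{\frac32(q_i+q_j+q_k+q_l)}
&\le{\sum}'q_iq_jq_kq_l\,e^{3q_i+2q_j+q_k}\\
&\le{\sum}'q_i\,\frac{q_j}{1-q_i}\,\frac{q_k}{1-q_i-q_j}\,\frac{q_l}{1-q_i-q_j-q_k}=1 .
\end{align*}
The last sum is the total probability of four draws without replacement. Next, expand
\[
S(0)^4=3-2\sigma+\sum_{i\ne j}(6-4q_i-4q_j)x_ix_j\epsilon_i\epsilon_j+{\sum}'x_ix_jx_kx_l\,\epsilon_i\epsilon_j\epsilon_k\epsilon_l .
\]
The coefficients $6-4q_i-4q_j$ are positive, and $\sum_{i\ne j}(6-4q_i-4q_j)q_iq_j\ge6-14\sigma$. By \eqref{eq:pair} and Step A3,
\[
M_4\le3-2\sigma-\kappa^2(6-14\sigma)+3\kappa^4\le3\tau^4+7\sigma.\qedhere
\]
\end{proof}

\subsection{Part B: The Magnitude Loss}

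Write $r=\sqrt p$, so that $0<r<0.708$. Put
\[
F(r)=0.024+0.496r,\qquad \Omega(\sigma)=(1+1.752\,\sigma^{3/2})^{2/3}.
\]

\begin{lemma}[Three bounds on the magnitude loss]\label{lem:mu}
We have
\[
\textup{(a)}\ \ \mu\le\frac{\kappa}{3\tau^2}\,rAM_3,\qquad
\textup{(b)}\ \ \mu\le\frac A4,\qquad
\textup{(c)}\ \ \mu\le F(r)\,\Omega(\sigma).
\]
\end{lemma}

\begin{proof}
\textbf{Step B1: Slicing.}
Fix $Y$ and $u>0$. By monotonicity, the set $\{z\in(0,\delta u):S(z)<-u\}$ is empty or is an interval with left endpoint $0$. Let $t=t(Y,u)\le\delta u$ be its length. If $t>0$, then $S(z)<-u$ for every $z<t$, and in particular $u<-S(0)$. Define
\[
I=\int_0^tz\varphi(z)\,dz,\qquad J_k=\int_{-t}^t(u+\kappa z)^{k-1}\varphi(z)\,dz\quad(k=2,4).
\]
Write $\langle f\rangle=\E\int_0^\infty f\,du$. By symmetry and Fubini's theorem,
\begin{equation}\label{eq:D}
D=2\E\int_0^\infty z\bigl(-\delta S(z)-z\bigr)_+\varphi(z)\,dz=2\delta\langle I\rangle .
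\end{equation}
We also have
\[
(\kappa z-S(z))_+^k\ge\int_0^\infty\mathbf 1_{\{u<-S(z)\}}\,k(u+\kappa z)_+^{k-1}\,du .
\]
Integrating against $\varphi$ gives $\E R^k=2\E R_-^k\ge2k\langle J_k\rangle$. Thus
\begin{equation}\label{eq:res}
\langle J_2\rangle\le\frac{\tau^2}4,\qquad \langle J_4\rangle\le\frac{3\tau^4}8,\qquad \bigl\langle u^{j-1}\mathbf 1_{\{t>0\}}\bigr\rangle\le\frac{M_j}{2j}\quad(j=2,3).
\end{equation}

\textbf{Step B2: Bounds (a) and (b).}
Since $I\le\frac\kappa4\delta^2u^2\mathbf 1_{\{t>0\}}$, equations \eqref{eq:D} and \eqref{eq:res} give $D\le\kappa\delta^3M_3/12$. This is (a). Since $\varphi$ decreases on $[0,t]$, we have $I\le\frac t2\int_0^t\varphi\le\frac\delta4J_2$. Hence $D\le\delta^2\tau^2/8$, which is (b).

\textbf{Step B3: Comparing $I$ with $J_4$.}
Suppose $t>0$. Let $X$ have density $(1+3b^2v^2)/(1+b^2)$ on $[0,1]$. Using $u\ge t/\delta$,
\[
J_4=\int_0^t(2u^3+6u\kappa^2z^2)\varphi(z)\,dz\ \ge\ \frac{\kappa t^4(1+b^2)}{\delta^3}\,\E e^{-t^2X^2/2}.
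\]
Let $X_1,X_2,X_3$ be independent with density $2v$ on $[0,1]$. Their maximum stochastically dominates $X$, because $v^6\le(v+b^2v^3)/(1+b^2)$ on $[0,1]$. Therefore
\[
I^3=\frac{\kappa^3t^6}{64}\,\E e^{-t^2(X_1^2+X_2^2+X_3^2)/2}
\le\frac{\kappa^3t^6}{64}\,\E e^{-t^2X^2/2}
\le\frac{\kappa^2\delta^5}{64(1+b^2)}\,u^2J_4 .
\]

\textbf{Step B4: Bound (c).}
H\"older's inequality, \eqref{eq:D} and \eqref{eq:res} give
\[
D^3\le8\delta^3\cdot\frac{\kappa^2\delta^5}{64(1+b^2)}\Bigl(\frac{M_2}4\Bigr)^2\frac{3\tau^4}8 .
\]
Equivalently,
\[
\mu\le\Bigl(\frac{3\tau^2}{128}\Bigr)^{1/3}f(b)\Bigl(\frac{M_2}{\tau^2}\Bigr)^{2/3},\qquad f(b)=(1+b)\Bigl(\frac{b^2}{1+b^2}\Bigr)^{1/3}.
\]
By Lemma~\ref{lem:mom} and $\kappa^2/\tau^2<1.752$, the factor $(M_2/\tau^2)^{2/3}$ is at most $\Omega(\sigma)$. For $b>0$, the derivative $f''$ has the sign of $-\frac13+\frac53b-3b^2-b^3$, which is negative. The tangent at $b=\frac12$ therefore gives $f(b)\le f(\frac12)(2+26b)/15$. Finally, $(3\tau^2/128)^{1/3}f(\frac12)<0.1792$ and $b<1.596r$. This proves (c).
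\end{proof}

By (b), $\mu<0.533$ and $p\tau^2\mu^2/A^2\le p\tau^2/16<0.012$. So the denominator in \eqref{eq:exact} lies in $[0.45,1]$.

\subsection{Final Assembly: Proof of (ii)}

\paragraph{Lower bound.}
Since $g(Q)\le Q$, we have $a\le1/2$. Equality requires $Q\in\{0,1\}$ almost surely, which means that $x$ has one nonzero coordinate. The function $v-pv^2$ is strictly increasing on $[0,1]$, so the numerator in \eqref{eq:exact} is at least $\frac12-\frac p4$. The denominator is at most $1$, and it equals $1$ when $x$ has one nonzero coordinate. This proves the lower bound and its equality case.

\paragraph{Upper bound: reduction.}
By \eqref{eq:exact} and Lemma~\ref{lem:mu}(b), it suffices to prove
\[
\mu<a+p(1-a)^2-p\tau^2/16 .
\]
We have $\E Q=p$ and $\Var Q=p(1-p)\sigma$. Since $g''\ge4/\pi$, we get $\E g(Q)\ge g(p)+\frac2\pi\Var Q$, and so
\[
a\ge\frac{4r}{3\pi}+\frac{(1-r^2)\sigma}{\pi}.
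\]
Also $(1-a)^2\ge\frac89-\frac43a$. Hence
\[
a+p(1-a)^2-\frac{p\tau^2}{16}\ \ge\ \Bigl(1-\frac{4r^2}3\Bigr)a+\Bigl(\frac89-\frac{\tau^2}{16}\Bigr)r^2\ \ge\ \Gamma(r,\sigma),
\]
where
\[
\Gamma(r,\sigma)=0.424r+0.866r^2-0.566r^3+0.318\,\sigma(1-r^2)\bigl(1-\tfrac43r^2\bigr).
\]
This function is affine and increasing in $\sigma$. We show that $\mu<\Gamma(r,\sigma)$.

\paragraph{Upper bound: four estimates.}
Note that $A/4\le0.25+0.399r$.
\begin{enumerate}
\item[(E1)] \emph{For $r\le\frac12$, $\Gamma(r,0.8)$ exceeds both $A/4$ and $1.72F(r)$.} We have
\begin{align*}
\Gamma(r,0.8)&=0.2544+0.424r+r^2(0.2724-0.566r+0.3392r^2)\\
&\ge0.2544+0.424r+0.036r^2>A/4 .
\end{align*}
Subtracting $1.72F(r)$ leaves at least $0.213-0.430r+0.036r^2$. This is decreasing on the interval and positive at $r=\frac12$.

\item[(E2)] \emph{For $\frac12\le r\le0.708$, $\Gamma(r,0.6)$ exceeds both $A/4$ and $1.488F(r)$.} Here
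\[
\Gamma(r,0.6)=0.1908+0.424r+r^2P(r),\qquad P(r)=0.4208-0.566r+0.2544r^2 .
\]
The derivative of $r^2P$ is $r(0.8416-1.698r+1.0176r^2)>0$. So $r^2P\ge0.05$ on the interval, and $\Gamma(r,0.6)-A/4\ge0.025r-0.0092>0$. Also $P(r)\ge P(0.708)>0.147$, so
\[
\Gamma(r,0.6)-1.488F(r)\ge0.155-0.315r+0.147r^2 .
\]
This is decreasing on the interval and positive at $r=0.708$.

\item[(E3)] \emph{For $\frac14\le r\le0.708$, $\Gamma(r,0)>F(r)$.} The difference is $-0.024-0.072r+0.866r^2-0.566r^3$, which exceeds $0.003$ at $r=\frac14$. Its derivative is concave and is positive at both ends of the interval.

\item[(E4)] \emph{For $r\le\frac14$, $\Gamma(r,0.09)>1.032F(r)$.} The difference is at least $0.0038-0.088r+0.65r^2$, which has negative discriminant.
\end{enumerate}

\paragraph{Upper bound: three cases.}
Define
\[
(\sigma_-,\sigma_+)=
\begin{cases}
(0.09,\ 0.8), & 0<r\le\frac14,\\
(0,\ 0.8), & \frac14<r\le\frac12,\\
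(0,\ 0.6), & r>\frac12.
\end{cases}
\]

\emph{Case $\sigma\ge\sigma_+$.} Lemma~\ref{lem:mu}(b) with (E1) or (E2) gives $\mu\le A/4<\Gamma(r,\sigma_+)\le\Gamma(r,\sigma)$.

\emph{Case $\sigma_-\le\sigma\le\sigma_+$.} The function $\Omega$ is convex, being the $\ell^{3/2}$ norm of an affine function of $\sigma$. It satisfies
\[
\Omega(0)=1,\qquad \Omega(0.09)<1.032,\qquad \Omega(0.6)<1.488,\qquad \Omega(0.8)<1.72 .
\]
By (E1)--(E4), $F\Omega<\Gamma$ at both $\sigma_-$ and $\sigma_+$. By convexity the same holds between them. Lemma~\ref{lem:mu}(c) now gives $\mu<\Gamma$.

\emph{Case $\sigma<\sigma_-$.} Here $r\le\frac14$ and $\sigma<0.09$. Since $|s|^3\le s^2+s^4/4$, Lemma~\ref{lem:mom} gives $M_3\le0.463+1.95\sigma$. By Lemma~\ref{lem:mu}(a),
\[
\mu\le0.732\,r(1+1.596r)(0.463+1.95\sigma)\le0.339r+0.541r^2+2r\sigma .
\]
The coefficient of $\sigma$ in $\Gamma$ is at least $0.27\ge1.08r$. Therefore
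\[
\Gamma-\mu\ge r(0.085-0.92\sigma)+r^2(0.325-0.566r)>0 .
\]

This proves $c(p,x)<c_*$. That the supremum equals $c_*$ follows from (iii), which we prove next.

\subsection{Limits: Proof of (iii) and (iv)}

Lemmas~\ref{lem:mom} and~\ref{lem:mu}(a) give $\mu=O(\sqrt p)$ with an absolute constant. Hence $c(p,x)=c_*(1-a)+O(\sqrt p)$.

Let $\bar g(q)=g(q)/q=\int_0^1g'(qv)\,dv$, which is increasing. For $q\ge q'$ we have
\[
\arcsin\sqrt q-\arcsin\sqrt{q'}\le\arcsin\sqrt{q-q'}\le\tfrac\pi2\sqrt{q-q'}.
\]
By \eqref{eq:g}, it follows that $\bar g(q)-\bar g(q')\le2\sqrt{q-q'}$. Put $Q_j=Q-q_jB_j$. From $g(Q)=\sum_jq_jB_j\,\bar g(Q)$ we obtain
\[
a=\frac12\sum_jq_j\,\E\bar g(q_j+Q_j).
\]
Since $\E\sqrt{Q_j}\le\sqrt p$, this gives $0\le a-\frac12\sum_jg(q_j)\le\sqrt p$, which proves \eqref{eq:smallp}. The last claim of (iii) follows from $g(\|x\|_\infty^2)\le\sum_jg(q_j)\le\bar g(\|x\|_\infty^2)$.

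For (iv), $\Var Q\to0$, so $a\to g(p)/(2p)$. By the Lyapunov central limit theorem, $(Z,R/\tau)$ converges in law to a pair of independent standard normals. Fourth moments are bounded, so $D=\E(Z(AZ+\delta R))_-$ converges to its Gaussian value. In the limit, $Z$ and $AZ+\delta R$ have correlation $\cos(\arctan\eta)$. Fact~\ref{fact:kernel} then gives $D\to A(\eta-\arctan\eta)/\pi$, which is the stated value of $\mu$. The expansion follows from $a=\frac{4}{3\pi}\sqrt p+O(p)$ and $\mu=\frac{4\tau}{3\pi}\sqrt p+O(p)$.

\subsection{Concentration: Proof of (i)}

All implied constants here are absolute. Fix either perturbation. Let $h,h'\in\R^m$ be the original and perturbed hidden vectors, and let $y'=W_2h'$.

\paragraph{The output layer.}
Given $h\ne0$ and $h'$, the Gaussian vector $W_2P_{h^\perp}h'$ is independent of $y=W_2h$. Therefore
\begin{equation}\label{eq:chi}
\|P_{y^\perp}(y'-y)\|^2=\|P_{y^\perp}W_2P_{h^\perp}h'\|^2\ \sim\ \|P_{h^\perp}h'\|^2\,\chi^2_{d-1}.
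\end{equation}
The variable $\chi^2_{d-1}/(d-1)$ is within $\zeta$ of $1$ except with probability $O(\zeta^{-2}/d)$.

\paragraph{The hidden layer.}
Let $\lambda$ attain the minimum in $T=T(Z')$, and put $V=Z'_+-\lambda Z_+$. Then $\E VZ_+=0$ and $\E V^2=T/2$. The lower bounds on the numerator and denominator of \eqref{eq:exact} give $T\ge p/2$.

We have $\E(Z'-Z)^2=4p$, so $|\lambda-1|=O(\sqrt p)$ by Cauchy--Schwarz. Also $\E(Z^{\sg}-Z)^4=48\E Q^2\le48(p^2+p\sigma)$ and $\E(\delta S)^4\le48p^2$. Since $|V|\le|Z'-Z|+|\lambda-1||Z|$, we get $\E V^4=O(p^2\Lambda)$, where $\Lambda=1+\sigma/p$.

With $v=h'-\lambda h$,
\[
\|P_{h^\perp}h'\|^2=\|v\|^2-(v\cdot h)^2/\|h\|^2 .
\]
The neurons are i.i.d., so $\Var\|v\|^2=O(mp^2\Lambda)$ and $\E(v\cdot h)^2=m\E V^2Z_+^2=O(mp\sqrt\Lambda)$. Moreover $\Pr(\|h\|^2<m/4)=O(1/m)$. By the inequalities of Chebyshev and Markov, $\|P_{h^\perp}h'\|^2/(mT/2)$ is within $\zeta$ of $1$ except with probability $O(\zeta^{-2}\Lambda/m)$.

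Applying both estimates to both perturbations, with $\zeta/10$ in place of $\zeta$, proves (i). \qed

\section{Complete Proof of Theorem~\ref{thm:act}}

\paragraph{Step 1: The width limit.}
Let $Z,N$ be independent $N(0,I_k)$ vectors, and put $\tau_w=\sqrt{1-\kappa_w^2}$. By the Lyapunov central limit theorem, the original and perturbed pre-activations of a neuron converge jointly in law to $(Z,Z')$, where $Z'$ is
\[
Z^{\sg}=(1-2p)Z+\delta\sqrt{1-p}\,N\qquad\text{or}\qquad Z^{\mg}=(1+\delta\kappa_w)Z+\delta\tau_wN .
\]
All moments of the pre-activations are bounded uniformly in $x$, and $\psi$ grows at most polynomially. Uniform integrability and Chebyshev's inequality then show that the Gram matrix of $(h,h')/\sqrt m$ converges in probability to that of $(\psi(Z),\psi(Z'))$ in $L^2$.

Let $\Pi$ be the projection in $L^2$ onto the orthogonal complement of $\psi(Z)$. By \eqref{eq:chi},
\[
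\hat c\ \xrightarrow{P}\ c_{\psi,w}(p)=\frac{\|\Pi\psi(Z^{\sg})\|_2^2}{\|\Pi\psi(Z^{\mg})\|_2^2}.
\]
The denominator is positive, because $Z^{\mg}$ has full support given $Z$ and $\psi$ is nonconstant.

\paragraph{Step 2: Small $p$.}
The function $\psi$ is differentiable almost everywhere. The difference quotients below are dominated by a polynomial in $\|Z\|$ and $\|N\|$. So, in $L^2$ as $p\to0$,
\[
\frac{\psi(Z^{\sg})-\psi(Z)}\delta\to N\cdot\nabla\psi(Z),\qquad
\frac{\psi(Z^{\mg})-\psi(Z)}\delta\to(\tau_wN+\kappa_wZ)\cdot\nabla\psi(Z).
\]
The variable $N\cdot\nabla\psi(Z)$ is orthogonal to every square-integrable function of $Z$, and its squared norm is $\E\|\nabla\psi(Z)\|^2>0$. Applying $\Pi$ gives the limit $1/(\tau_w^2+\kappa_w^2H_\psi)$.

\paragraph{Step 3: Equality.}
We have $H_\psi=0$ exactly when $z\cdot\nabla\psi=\lambda\psi$ almost everywhere, for some $\lambda$. Solving this equation along almost every ray, and using continuity, gives $\psi(tz)=t^\lambda\psi(z)$ for all $z$ and $t>0$. The converse is Euler's identity. \qed

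\paragraph{The GELU constant.}
For $\psi(z)=z\Phi(z)$ we have $z\psi'=\psi+z^2\varphi$. Put $\nu=1/(6\sqrt3\,\pi)$. Integration by parts gives
\[
\E\psi^2=\tfrac13+3\nu,\qquad \E\psi'^2=\tfrac13+4\nu,\qquad \E Z^4\varphi^2=\nu,\qquad \E Z^2\varphi\psi=2\nu ,
\]
where all functions are evaluated at $Z$. Hence
\[
H_\psi=\frac{3\nu(1-3\nu)}{(1+9\nu)(1+12\nu)}\approx0.0478,\qquad \frac{1}{\tau^2+\kappa^2H_\psi}\approx2.539 .
\]

\section{Complete Proof of Theorem~\ref{thm:depth}}

\paragraph{Step 1: The recursion.}
For a weight $w$ and its perturbed value $w'$, let $\gamma=\E ww'$ and $s^2=\E w'^2$. For sign-flips, $(\gamma,s^2)=(1-2p,1)$. For the magnitude perturbation, $(\gamma,s^2)=(A,A^2+\delta^2\tau^2)$. Set $\rho_0=1$ and
\begin{equation}\label{eq:rec}
\rho_l=\frac{(1-\omega+\omega\gamma)\rho_{l-1}+\omega s\,g\bigl(\frac12(1-\gamma\rho_{l-1}/s)\bigr)}{\sqrt{1-\omega+\omega s^2}} .
\end{equation}
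We claim that, in probability, the inner product of the original and perturbed states at layer $l$ tends to $\rho_l$, and that both sup norms tend to $0$. This holds for $l=0$.

Assume the claim at layer $l-1$, and condition on the two states there. The pairs of pre-activations at layer $l$ are i.i.d.\ and have uniformly bounded moments. By the Lyapunov theorem they converge in law to a Gaussian pair with variances $1$ and $s^2$ and covariance $\gamma\rho_{l-1}$. By Chebyshev's inequality and Fact~\ref{fact:kernel}, the Gram matrix of $\sqrt{2/m}\,(h,h')$ converges. Its limit has diagonal entries $1$ and $s^2$, and off-diagonal entry $\gamma\rho_{l-1}+s\,g(\frac12(1-\gamma\rho_{l-1}/s))$.

Now condition also on $h,h'$. The vectors $\sqrt{2/(mn)}\,W_2^{(l)}(h,h')$ consist of $n$ i.i.d.\ centered Gaussian pairs with variances $O_P(1/n)$. So their Gram matrix has the same limit, their inner products with the previous states vanish, and their sup norms are $O_P(\sqrt{\log n/n})$. Adding the skip path and normalizing proves the claim.

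Since $0\le\gamma<s$, the off-diagonal entry above lies in $[0,s)$. By induction and Cauchy--Schwarz, $0\le\rho_l<1$ for $l\ge1$. Therefore
\[
\hat C_L\ \xrightarrow{P}\ C_L(p)=\frac{1-(\rho_L^{\sg})^2}{1-(\rho_L^{\mg})^2}.
\]

\paragraph{Step 2: Rescaling.}
Define $\varepsilon$ by $1-\varepsilon=(1-\omega+\omega\gamma)/\sqrt{1-\omega+\omega s^2}$. Then $\varepsilon^{\sg}=2\omega p$. For the magnitude perturbation,
\[
1-(1-\varepsilon^{\mg})^2=\frac{4\omega p(1-\omega\kappa^2)}{1-\omega+\omega s^2},\qquad\text{so}\qquad \varepsilon^{\mg}=(1+o(1))\frac{2\omega p}{c_\omega}.
\]
In both cases $1-\gamma/s=O(p)$ and $s\to1$. Also $g(v/2)=\beta v^{3/2}(1+O(v))$ with $\beta=2\sqrt2/(3\pi)$. Put
\[
\lambda=\Bigl(\frac{\varepsilon}{\omega\beta}\Bigr)^{2/3},\qquad \Delta=\frac\varepsilon\lambda,\qquad \xi_l=\frac{1-\rho_l}\lambda .
\]
As $p\to0$, each of $\lambda$, $\Delta$ and $p/\lambda$ tends to $0$. Recursion \eqref{eq:rec} becomes $\xi_l=\Psi(\xi_{l-1})$ with $\xi_0=0$, where
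\[
\Psi(\xi)=\xi+\Delta\bigl(1-\xi^{3/2}+o(1)\bigr)\qquad\text{uniformly on }[0,2].
\]
Since $g'\le2$, the map in \eqref{eq:rec} is nondecreasing, and so is $\Psi$.

\paragraph{Step 3: Uniformity in depth.}
Since $\xi_1>\xi_0$, the sequence $\xi_l$ is nondecreasing. For fixed $\zeta\in(0,1)$ and small $p$ we have $\Psi(1+\zeta)<1+\zeta$. Hence $\sup_l\xi_l\le1+o(1)$.

Fix $t_0>0$. The function $1-\xi^{3/2}$ is Lipschitz on $[0,2]$. The discrete Gronwall inequality therefore gives $|\xi_l-U(l\Delta)|\le o(1)\,l\Delta$, uniformly for $l\Delta\le t_0+1$. The solution $U$ is concave and increases to $1$, so $U(t)/t$ is bounded below on this range. Thus $\xi_l/U(l\Delta)\to1$ uniformly there.

For larger $l$, monotonicity gives $U(t_0)-o(1)\le\xi_l\le1+o(1)$. Letting $t_0\to\infty$ shows that
\[
1-\rho_L^2=(2+o(1))\,\lambda\,U(L\Delta)\qquad\text{uniformly in }L\ge1 .
\]
Now $L\Delta^{\sg}=t$, $\Delta^{\mg}/\Delta^{\sg}\to c_\omega^{-1/3}$ and $\lambda^{\sg}/\lambda^{\mg}\to c_\omega^{2/3}$. By concavity, $U(\theta t)/U(t)$ lies between $1$ and $\theta$ for all $t,\theta>0$. So replacing $\Delta^{\mg}$ by $c_\omega^{-1/3}\Delta^{\sg}$ costs a uniform factor $1+o(1)$. This proves the asymptotic formula.

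\paragraph{Step 4: Monotonicity.}
From $t=\int_0^{U(t)}(1-v^{3/2})^{-1}dv$ we obtain
\[
\frac{tU'(t)}{U(t)}=\int_0^1\frac{1-U(t)^{3/2}}{1-U(t)^{3/2}v^{3/2}}\,dv .
\]
For $v<1$ the integrand is strictly decreasing in $U(t)$, and hence in $t$. So $U(t)/U(\theta t)$ has negative logarithmic derivative whenever $0<\theta<1$. Its limits at $0$ and $\infty$ are $1/\theta$ and $1$. Taking $\theta=c_\omega^{-1/3}$ completes the proof. \qed

\end{document}
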